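# A Short Proof of the Sample Size Bounds for Learning with Malicious Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cesa-Bianchi, Dichterman, Fischer, Shamir and Simon showed that PAC learning a class of VC dimension $d$ with accuracy $\epsilon$, under malicious noise of rate $\epsilon/(1+\epsilon)-\Delta$, requires order of $\epsilon/\Delta^2+d/\Delta$ examples. They also showed that this many suffice, up to logarithmic factors, for powersets and for unions of intervals. We give short, self-contained proofs of both directions. The lower bound follows from the Cauchy–Schwarz inequality and the computation of one expectation, with better constants and without the restriction $\Delta=o(\epsilon)$. The upper bound comes from a new rule: follow the majority label, unless the square roots of the two label counts are close, in which case toss a fair coin. Its analysis rests on one pointwise inequality.

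Categories and Subject Descriptors: I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Theory

Additional Key Words and Phrases: Malicious noise, PAC learning, sample complexity

## 1. *Introduction*

In the malicious noise model of Valiant [1985], each training example falls into the hands of an adversary with probability $\eta$. Kearns and Li [1993] proved that Boolean hypotheses cannot guarantee accuracy $\epsilon$ once $\eta$ reaches $\epsilon/(1+\epsilon)$. The main theorem of Cesa-Bianchi et al. [1999] gives the price of coming within $\Delta$ of this limit. Every nontrivial class of VC dimension $d$ needs $\Omega(\epsilon/\Delta^2+d/\Delta)$ examples (their Theorems 3.4 and 3.7 and Corollary 3.8). For powersets and unions of intervals, $\tilde O(\epsilon/\Delta^2+d/\Delta)$ examples are enough (their Theorem 3.10 and Corollary 3.15). In this paper, we reprove these five statements at full strength.

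We start with the lower bound. The original proof of its first term analyzes the Bayes strategy. It needs a theorem on binomial medians and a lower estimate of binomial tails, derived over several pages from Stirling's formula and an inequality of Bahadur. Gentile and Helmbold [1998] replaced that analysis by a general information-theoretic framework and gained a factor $\ln(1/\delta)$, where $\delta$ is the confidence parameter. We obtain their order directly from the Cauchy–Schwarz inequality (Theorem 3.3). This step is the classical two-point argument with the Hellinger affinity [Le Cam 1973; Tsybakov 2009]. For the second term, one expectation replaces the original chain of three conditioned events (Theorem 3.4). In both cases we keep the hard distributions of Cesa-Bianchi et al., which build on Kearns and Li [1993] and Ehrenfeucht et al. [1989].

Our principal new idea concerns the upper bound. The obvious algorithm fails here: Cesa-Bianchi et al. show that minimizing disagreements, which for the powerset means a majority vote at each point, needs order of $d\epsilon/\Delta^2$ examples. Their remedy is to label some points by coin tosses. To select these points, their algorithm RMD-POW distinguishes strong from weak majorities, sorts the weak ones into geometric frequency bands, and treats sparse and dense bands differently. The resulting kinds of points are analyzed separately.

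We borrow from them the use of fair coins, the charging of mistakes to corrupted examples, and the cutting of the line into cells. Our rule, however, looks only at the two label counts of the point to be labeled, and it needs no bands. Under this rule, the error at a point is at most the number of corruptions spent there plus a term *with a random sign* (Lemma 3.6). Summing over the points gives the result for powersets (Theorem 3.7). The lemma concerns a fixed sample, so it also applies to cells chosen from that sample. This gives the result for intervals without splitting the sample (Theorem 3.8).

Cesa-Bianchi et al. also study randomized hypotheses, which we do not treat. Blanc [2026] determined the optimal error of such hypotheses for all VC classes, and observed that they can be rounded to Boolean ones when no point has large probability. The results below concern Boolean hypotheses and allow such points.

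## 2. *Definitions and Notation*

A *target class* $\mathscr C$ is a set of functions from a domain $X$ to $\{0,1\}$. It is *nontrivial* if there are $C_0,C_1\in\mathscr C$ and $x_0,z\in X$ with $C_0(x_0)=C_1(x_0)=1$, $C_0(z)=0$ and $C_1(z)=1$.

Fix a target $C\in\mathscr C$ and a distribution $D$ on $X$. A sample of size $m$ starts as $m$ independent examples $(x,C(x))$ with $x\sim D$. Each is independently *marked* with probability $\eta$, and the unmarked ones are called *clean*. An adversary who knows $C$, $D$, all the examples and all the marks then rewrites the marked examples at will. The learner receives the result without the marks, may toss coins, and outputs a hypothesis $H\colon X\to\{0,1\}$. We call $H$ *$\epsilon$-good* if $D(H\ne C)<\epsilon$. An algorithm *learns* $\mathscr C$ if, for every target, distribution and adversary, its hypothesis is $\epsilon$-good with probability at least $1-\delta$.

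Throughout, $0<\epsilon,\delta\le1$ and $0<\Delta\le\epsilon/(1+\epsilon)$, and we put

$$\eta=\frac{\epsilon}{1+\epsilon}-\Delta,\qquad \gamma=(1+\epsilon)\Delta=\epsilon-(1+\epsilon)\eta .$$

Thus $\eta<1/2$, $\eta+\Delta<\epsilon$, $\Delta<\gamma\le2\Delta$, and $\epsilon-2\eta\le\gamma\le\epsilon$.

The *clean mass* of a set $B\subseteq X$ is $p(B)=(1-\eta)D(B)$, the probability that an example is clean and falls in $B$. Since $(1-\eta)\epsilon=\eta+\gamma$,

$$H\text{ is }\epsilon\text{-good}\iff p(H\ne C)<\eta+\gamma. \tag{1}$$

We write $T(B)$ for the number of clean examples in $B$ and $M$ for the number of marked examples. These are binomial variables with means $\mu(B)=mp(B)$ and $\eta m$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\Delta$ and $1/\delta$.

## 3. *Sample Size Near the Noise Limit*

Subsection 3.1 proves the lower bound and Subsection 3.2 the upper bound. Only the latter needs tail estimates, namely the following two standard ones. The first is Chernoff's bound in a square-root form that goes back to Okamoto [1959]; the Appendix recalls the conversion.

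**FACT 3.1.** *Let $S$ be binomial with mean $\mu$, and let $s>0$. Each of the events $\sqrt S>\sqrt\mu+s$ and $\sqrt S<\sqrt\mu-s$ has probability at most $e^{-s^2/2}$.*

**FACT 3.2** [Hoeffding 1963]. *Let $\sigma_j$ be independent uniform signs, let $a_j$ be real numbers, and let $s>0$. Then $\sum_j\sigma_ja_j>s\,(\sum_ja_j^2)^{1/2}$ has probability at most $e^{-s^2/2}$.*

### 3.1. A Lower Bound for Every Learner

Both proofs use the adversary that fixes a point $z$ and turns every marked example into $(z,1-C(z))$. This adversary is nonadaptive, and for a given target the examples it delivers are independent and identically distributed.

In the first proof, a mistake at $z$ is enough to make the hypothesis bad, and the two labels of $z$ are almost equally frequent.

**THEOREM 3.3.** *Let $\mathscr C$ be nontrivial, $\epsilon<1$ and $\delta<1/4$. If a (possibly randomized) algorithm learns $\mathscr C$ from $m$ examples, then*

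$$m\ \ge\ \frac{2\eta+\epsilon(1-\epsilon)}{2\gamma^2}\,\ln\frac1{4\delta}.$$

**PROOF.** Take $C_0,C_1,x_0,z$ from the definition of a nontrivial class, and set $D(z)=\epsilon$ and $D(x_0)=1-\epsilon$. Under target $C_b$, the examples $(z,b)$, $(z,1-b)$ and $(x_0,1)$ have probabilities $\eta+\gamma$, $\eta$ and $1-2\eta-\gamma$. Let $P_b(S)$ be the probability of the example sequence $S$ under $C_b$. By independence,

$$\sum_S\sqrt{P_0(S)P_1(S)}=(1-h)^m,\qquad\text{where}\quad h=\big(\sqrt{\eta+\gamma}-\sqrt\eta\big)^2\le\frac{\gamma^2}{4\eta+\gamma}<1 .$$

Let $a(S)$ be the probability that the learner sets $H(z)=1$ on input $S$. Learning requires $\sum P_0\,a\le\delta$ and $\sum P_1(1-a)\le\delta$. Applying Cauchy–Schwarz to each sum below gives

$$(1-h)^m=\sum\sqrt{P_0P_1}\;a+\sum\sqrt{P_0P_1}\;(1-a)\ \le\ 2\sqrt\delta .$$

Take logarithms and use $-\ln(1-h)\le h/(1-h)$ to get

$$m\ \ge\ \frac{1-h}{2h}\ln\frac1{4\delta}\ \ge\ \frac{4\eta+\gamma-\gamma^2}{2\gamma^2}\ln\frac1{4\delta}.$$

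The theorem follows because $\epsilon-2\eta\le\gamma\le\epsilon$. □

For $\delta\le1/38$ the logarithm exceeds 2, so $m>\eta/(2\Delta^2)$. This implies the original bound $m>9\eta(1-\eta)/(37\Delta^2)$, and it holds without assuming $\Delta=o(\epsilon)$.

In the second proof, the two labels of $z$ are exactly equally likely. Half of the time the learner errs at $z$, and it can then afford few mistakes elsewhere.

**THEOREM 3.4.** *Let $\mathscr C$ have VC dimension $d\ge3$, and let $\epsilon\le1/8$. If a (possibly randomized) algorithm learns $\mathscr C$ from $m$ examples, then*

$$m\ \ge\ (3-16\delta)\,\frac{d-2}{32\gamma}.$$

**PROOF.** Let $n=d-2$, and let $z,x_0,x_1,\dots,x_n$ be shattered. Give clean mass $\eta$ to $z$, clean mass $r=8\gamma/n$ to each of $x_1,\dots,x_n$, and the remainder to $x_0$. This is possible because $\eta+8\gamma\le8(1-\eta)\epsilon\le1-\eta$. Choose the $d$ target labels by independent fair coins. Let $W$ be the number of points among $x_1,\dots,x_n$ that $H$ misclassifies.

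The examples $(z,0)$ and $(z,1)$ each have probability $\eta$, whatever the target. Hence $C(z)$ is independent of $(H,W)$. By (1), $H$ is not $\epsilon$-good if $H(z)\ne C(z)$ and $W\ge n/8$. Therefore $\Pr\{W\ge n/8\}\le2\delta$.

Each of $x_1,\dots,x_n$ is missing from the sample with probability at least $1-mr$, and in that case it is misclassified with probability $1/2$. Thus

$$\frac{n(1-mr)}2\ \le\ \mathbf E\,W\ \le\ \frac n8+2\delta n .$$

This says that $mr\ge3/4-4\delta$, as claimed. □

For $\delta<1/8$, and so throughout the original range $\delta\le1/12$, we recover $m>(d-2)/(32\Delta(1+\epsilon))$.

**COROLLARY 3.5.** *For $\epsilon\le1/8$ and $\delta\le1/12$, learning a nontrivial class of VC dimension $d$ requires a sample of size*

$$\Omega\Big(\frac{\epsilon}{\Delta^2}\ln\frac1\delta+\frac d\Delta\Big).$$

**PROOF.** Theorem 3.3 gives the first term. Theorem 3.4 gives the second if $d\ge3$. Otherwise $d/\Delta\le2\epsilon/\Delta^2$, and the first term covers it. □

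### 3.2. A Voting Rule for Powersets and Unions of Intervals

Our algorithms divide the domain into *cells* and label each cell by the rule in Figure 1, with independent coins. For the powerset, the cells are the single points.

```
Input: A margin s and the examples that fall in one cell.
  Let n0 and n1 be the numbers of these examples labeled 0 and 1.
  (1) If |sqrt(n0) - sqrt(n1)| > s, give the cell its majority label.
  (2) Otherwise, label the cell by tossing a fair coin.
```

FIG. 1. The rule ROOT-VOTE.

The reason for the rule is as follows. Against a plain majority vote, the adversary can attack the cells whose clean counts happen to be low. It wins each at a discount of about one standard deviation, and the discounts add up. Against ROOT-VOTE, the margin makes it pay the full price for a sure win. A discounted price buys at best a coin toss, which is as likely to waste the payment as to reward it. The discounts therefore acquire random signs and mostly cancel.

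In the next lemma the sample is fixed, and only the coins are random.

**LEMMA 3.6.** *Consider finitely many cells. Cell $j$ has a weight $w_j\ge0$ and a designated correct label. It contains $t_j$ examples with that label and $f_j$ examples with the other label. Let $f=\sum_jf_j$, and assume that, for all $j$,*

$$\sqrt{w_j}\le\sqrt{t_j}+s\qquad\text{and}\qquad t_j+f_j\ge64s^2 .$$

*Then, with probability at least $1-e^{-s^2/2}$, the cells mislabeled by ROOT-VOTE have total weight at most $f+5s^2\sqrt f$.*

**PROOF.** Put $\sigma_j=0$ if no coin is tossed for cell $j$. Otherwise put $\sigma_j=1$ if the coin gives the wrong label and $\sigma_j=-1$ if it gives the correct one. We claim that

$$w_j\cdot\mathbf 1\{\text{cell }j\text{ is mislabeled}\}\ \le\ f_j+5s\,\sigma_j\sqrt{f_j}. \tag{2}$$

If no coin is tossed, a mistake requires $\sqrt{f_j}>\sqrt{t_j}+s\ge\sqrt{w_j}$, so (2) holds.

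If a coin is tossed, then $\sqrt{t_j}\le\sqrt{f_j}+s$. This forces $\sqrt{f_j}\ge5s$, since otherwise $t_j+f_j<36s^2+25s^2<64s^2$. For $\sigma_j=-1$, the left side of (2) is zero and the right side is nonnegative. For $\sigma_j=1$,

$$w_j\le\big(\sqrt{f_j}+2s\big)^2=f_j+4s\sqrt{f_j}+4s^2\le f_j+5s\sqrt{f_j}.$$

Now sum (2) over $j$. The sample determines which cells receive a coin. Fact 3.2, applied to those cells, gives $\sum_j\sigma_j\sqrt{f_j}\le s\sqrt f$ with the stated probability. □

Both applications of the lemma use the same arithmetic. Let $s\ge2$, $d\ge1$ and

$$m\ \ge\ 500\Big(\frac{s^4\epsilon}{\Delta^2}+\frac{s^2d}{\Delta}\Big). \tag{3}$$

Then $s^2\sqrt{\epsilon m}\le\Delta m/22$ and $s^2d\le\Delta m/500$. By Fact 3.1, the inequality

$$\sqrt M\le\sqrt{\eta m}+s \tag{4}$$

fails with probability at most $e^{-s^2/2}$. When it holds, every $f\le M+64s^2d$ satisfies

$$f\ \le\ \eta m+s^2\sqrt{\epsilon m}+65s^2d\ \le\ (\eta+\Delta/5)m\ \le\ \epsilon m,$$

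and hence $5s^2\sqrt f\le5\Delta m/22$. So (3) and (4) imply

$$f+5s^2\sqrt f\ \le\ (\eta+\Delta/2)\,m\qquad\text{whenever }\ 0\le f\le M+64s^2d. \tag{5}$$

We state the powerset result in the general form of Cesa-Bianchi et al. Given $N\ge d\ge1$, call a point $j\in\{1,\dots,N\}$ *light* if $D(j)<\Delta/(3d)$ and *heavy* otherwise. Call $D$ *legal* if at most $d$ points are light. This forces $N\le d+3d/\Delta$. For $N=d$, all distributions are legal.

**THEOREM 3.7.** *Let $s=\sqrt{2\ln(8N/\delta)}$, and let $m$ satisfy (3). Applied to each point, ROOT-VOTE learns the class of all subsets of $\{1,\dots,N\}$ under legal distributions. In particular, $\tilde O(\epsilon/\Delta^2+d/\Delta)$ examples suffice.*

**PROOF.** Note that $s\ge2$. By Fact 3.1, except with probability $(N+1)e^{-s^2/2}$, we have (4) and $\sqrt{\mu(j)}\le\sqrt{T(j)}+s$ for every point $j$. Fix such an outcome and the adversary's corruption of it.

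Apply Lemma 3.6 to the heavy points, with correct labels $C(j)$ and weights $\mu(j)$. Its first assumption holds because $t_j\ge T(j)$. Its second holds because a heavy point has $\mu(j)\ge\Delta m/(6d)\ge81s^2$, whence $t_j\ge64s^2$.

Only marked examples carry false labels, so $f\le M$ and (5) applies. The light points contribute at most $\Delta m/3$ to $\mu(H\ne C)$. Hence, except with a further probability $e^{-s^2/2}$,

$$p(H\ne C)\ \le\ \eta+\Delta/2+\Delta/3\ <\ \eta+\gamma ,$$

and $H$ is $\epsilon$-good by (1). The total failure probability is at most $(N+2)\delta/(8N)<\delta$. □

For unions of intervals, we sort the sample and cut it into blocks. Put $z_0=-\infty$. Given $z_{j-1}$, let $z_j$ be the smallest number such that the cell $B_j=(z_{j-1},z_j]$ contains at least $64s^2$ examples, counted with multiplicity. Stop when no such number exists, and let $z_q$ be the last endpoint. Label the cells by ROOT-VOTE, and give $(z_q,\infty)$ the label 0.

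**THEOREM 3.8.** *Let $k\ge1$, $d=2k$ and $s=2+\sqrt{2\ln(3m^2/\delta)}$. If $m$ satisfies (3), this algorithm learns the class of unions of at most $k$ intervals on the real line. In particular, $\tilde O(\epsilon/\Delta^2+d/\Delta)$ examples suffice.*

**PROOF.** By Fact 3.1 and its union-bound consequence, Lemma A.1, except with probability $2\delta/3$ we have (4) and

$$\sqrt{\mu(B)}\le\sqrt{T(B)}+s\qquad\text{for all intervals }B. \tag{6}$$

Fix such an outcome and its corruption. Call the open intervals $(z_{j-1},z_j)$ and $(z_q,\infty)$ *gaps*. By construction, a gap $G$ contains fewer than $64s^2$ examples, so $\mu(G)\le81s^2$ by (6).

The target changes value at most $d$ times along the line, so it is constant on all but at most $d$ cells. Put $A_j=B_j$ if $C$ is constant on $B_j$, and $A_j=\{z_j\}$ otherwise. Apply Lemma 3.6 to the cells $B_j$, with correct labels $C(z_j)$ and weights $\mu(A_j)$. Its first assumption follows from (6) and $t_j\ge T(A_j)$. Its second holds by construction.

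An example counted in $f$ is either marked or lies in the gap of one of the at most $d$ exceptional cells. Thus $f\le M+64s^2d$, and (5) applies. The complement of $\bigcup_jA_j$ consists of at most $d+1$ gaps, which contribute at most $81s^2(d+1)\le\Delta m/3$ to $\mu(H\ne C)$. Hence, except with a further probability $e^{-s^2/2}\le\delta/3$, we again have $p(H\ne C)\le\eta+\Delta/2+\Delta/3<\eta+\gamma$.

Finally, $s^2=O(\ln(3m/\delta))$. So (3) has a solution $m=O(K\ln^2(K/\delta))$, where $K=\epsilon/\Delta^2+d/\Delta$. □

## 4. *Summary*

Table I matches the statements of Cesa-Bianchi et al. [1999] with ours and lists what each proof uses.

TABLE I. THE TWO PROOFS COMPARED

| Original statement | Original ingredients | Here | Ingredients here |
|---|---|---|---|
| Theorem 3.4 | Bayes optimality, binomial medians, lower estimates of binomial tails | Theorem 3.3 | Cauchy–Schwarz |
| Theorem 3.7 | Three conditioned events | Theorem 3.4 | One expectation |
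| Corollary 3.8 | The two bounds above | Corollary 3.5 | The two bounds above |
| Theorem 3.10 | Three tuning parameters, sparse and dense bands, four claims | Theorem 3.7 | One margin and inequality (2) |
| Corollary 3.15 | Two subsamples, four kinds of bins, VC uniform convergence | Theorem 3.8 | Inequality (2) on blocks of the sorted sample |

We have not optimized the constants or the logarithmic factors in the upper bounds. A polylogarithmic gap to Corollary 3.5 remains, as it does in the original work.

## *Appendix A. Chernoff Bounds on the Square-Root Scale*

**PROOF OF FACT 3.1.** The case $\mu=0$ is trivial. For $\mu>0$, Chernoff's bounds [Janson et al. 2000, Theorem 2.1] state that

$$\Pr\{S\le u\}\le\exp\Big(-\frac{(u-\mu)^2}{2\mu}\Big)\qquad\text{for }0\le u\le\mu,$$

$$\Pr\{S\ge u\}\le\exp\Big(-\frac{(u-\mu)^2}{2\mu+2(u-\mu)/3}\Big)\qquad\text{for }u\ge\mu .$$

Both denominators are at most $2(\sqrt u+\sqrt\mu)^2$, so both bounds are at most $\exp(-(\sqrt u-\sqrt\mu)^2/2)$. Choose $\sqrt u=\sqrt\mu\pm s$. If $\sqrt\mu<s$, the lower-tail event is empty. □

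**LEMMA A.1.** *Let $D$ be a distribution on the real line, and let $s>2$. With probability at least $1-m^2e^{-(s-2)^2/2}$, every interval $B$, single points included, satisfies $\sqrt{\mu(B)}\le\sqrt{T(B)}+s$.*

**PROOF.** Generate the original instances as $Q(U_1),\dots,Q(U_m)$, where the $U_i$ are independent and uniform on $(0,1)$, and $Q$ is the nondecreasing quantile function of $D$. There are at most $m^2$ grid intervals $I=(a/m,b/m)$ with integers $0\le a<b\le m$. Let $T'(I)$ count the unmarked indices $i$ with $U_i\in I$, and let $\mu'(I)=m(1-\eta)|I|$ be its mean. By Fact 3.1 and the union bound, with the stated probability all grid intervals satisfy $\sqrt{\mu'(I)}\le\sqrt{T'(I)}+s-2$.

For an interval $B$, the set $Q^{-1}(B)$ is an interval of length $D(B)$. If this length is at most $2/m$, then $\mu(B)\le2\le s^2$ and we are done. Otherwise $Q^{-1}(B)$ contains a grid interval $I$ with $|I|\ge D(B)-2/m$. Then $\mu(B)\le\mu'(I)+2$ and $T'(I)\le T(B)$, so

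$$\sqrt{\mu(B)}\le\sqrt{\mu'(I)}+\sqrt2\le\sqrt{T(B)}+s. \qquad\square$$

## REFERENCES

BLANC, G. 2026. Robust learning with optimal error. arXiv:2604.02555.

CESA-BIANCHI, N., DICHTERMAN, E., FISCHER, P., SHAMIR, E., AND SIMON, H. U. 1999. Sample-efficient strategies for learning in the presence of noise. *J. ACM 46*, 5, 684–719.

EHRENFEUCHT, A., HAUSSLER, D., KEARNS, M., AND VALIANT, L. 1989. A general lower bound on the number of examples needed for learning. *Inf. Comput. 82*, 3, 247–261.

GENTILE, C., AND HELMBOLD, D. P. 1998. Improved lower bounds for learning from noisy examples: An information-theoretic approach. In *Proceedings of the 11th Annual Conference on Computational Learning Theory*. ACM, New York, pp. 104–115.

HOEFFDING, W. 1963. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*, 13–30.

JANSON, S., ŁUCZAK, T., AND RUCIŃSKI, A. 2000. *Random Graphs*. Wiley, New York.

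KEARNS, M., AND LI, M. 1993. Learning in the presence of malicious errors. *SIAM J. Comput. 22*, 807–837.

LE CAM, L. 1973. Convergence of estimates under dimensionality restrictions. *Ann. Statist. 1*, 38–53.

OKAMOTO, M. 1959. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math. 10*, 29–35.

TSYBAKOV, A. B. 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

VALIANT, L. G. 1985. Learning disjunctions of conjunctions. In *Proceedings of the 9th International Joint Conference on Artificial Intelligence*, pp. 560–566.
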